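# A VISCOSITY ALGORITHM FOR INCONSISTENT SPLIT FEASIBILITY PROBLEMS WITH MULTIPLE OUTPUT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the three-parameter self-adaptive viscosity algorithm of Wang and Wang does when the split feasibility problem with multiple output sets has only least-squares solutions. We let the weight of the projection step tend to zero, and assume that the contraction maps the input set $C$ to within a bounded distance of $C$. Let $\chi$ be the infimum of the residual over the whole space divided by its minimum over $C$. If $\chi\le 3/4$, the algorithm converges strongly to the least-squares solution selected by the contraction. For every $\chi\in(3/4,1)$, there is a problem in $\ell^2$ on which its iterates tend to infinity. If $C$ is bounded or the output sets are points, then $\chi<1$ suffices, and this is again sharp. For inconsistent equations in one unconstrained unknown, with a constant anchor and no errors, the iterates have a Cauchy limit law.

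**Keywords.** Inconsistent problem; Least-squares solution; Multiple output sets; Polyak step size; Viscosity.

**2020 MSC.** 47J25, 47H09, 90C25.

## 1. Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of a convex set whose image under a linear operator lies in another convex set. Reich, Truong and Mai [2] allowed several output sets. Let $H,H_1,\dots,H_N$ be real Hilbert spaces, let $C\subset H$ and $Q_i\subset H_i$ be nonempty closed convex sets, and let $A_i:H\to H_i$ be bounded linear operators. The problem is to find

$$x^*\in C\cap\bigcap_{i=1}^N A_i^{-1}(Q_i).\tag{1.1}$$

Noisy data or competing constraints may leave (1.1) without a solution. One then seeks a *least-squares solution*, that is, a minimizer over $C$ of the residual

$$\varphi(x)=\Big(\sum_{i=1}^N\|(I-P_{Q_i})A_ix\|^2\Big)^{1/2}.$$

We denote the set of these minimizers by $\Gamma$ and put $g=\varphi^2/2$, so that $\nabla g=\sum_iA_i^*(I-P_{Q_i})A_i$.

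In 2002, Byrne [3] showed, for $N=1$ in finite dimensions, that the CQ algorithm finds a least-squares solution whenever one exists. Its step size depends on the operator norm. In 2012, López et al. [4] removed this dependence by using a multiple of $g(x_n)/\|\nabla g(x_n)\|^2$. In 2022, F. Wang [5] used such a rule for multiple output sets and demicontractive mappings.

In 2026, Wang and Wang [6] added a third weight and an error sequence. For problem (1.1), the method reads

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\delta_nP_C\big(x_n-\tau_n\nabla g(x_n)\big)+e_n,\tag{1.2}$$

where $f:H\to H$ is a $\rho$-contraction, $\alpha_n,\beta_n,\delta_n\in(0,1)$, $\alpha_n+\beta_n+\delta_n=1$, and

$$\tau_n=\frac{2g(x_n)}{\|\nabla g(x_n)\|^2}\ \text{ if }\nabla g(x_n)\ne0,\qquad \tau_n=0\ \text{ otherwise}.\tag{1.3}$$

Their conditions are:

(i) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(ii) $\alpha_n/\delta_n\to0$;

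(iii) $\sum\|e_n\|<\infty$ or $\|e_n\|/\alpha_n\to0$.

They proved strong convergence of (1.2) with $e_n=0$ in [6, Theorem 4.1], and treated errors for its demicontractive version in [6, Theorem 3.3].

These self-adaptive results assume consistency, because (1.3) is a Polyak step size [7] that takes the optimal value to be zero. With an underestimated optimal value, Polyak obtained only convergence of the best value to a neighborhood of the minimum. Orabona and D'Orazio [8] exhibited instability, cycles and almost sure nonconvergence. The remedies in [9, 10] force the step sizes to decrease, while the methods in [11] use a line search. For piecewise linear dual problems, Lee [12] studied how the projection can compensate for an unattainable target.

The third weight in (1.2) permits the choice

(iv) $\delta_n\to0$,

which is impossible when $\beta_n=0$. This damps the iteration outside the projection and leaves $\tau_n$ as it is.

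**Question.** Under (iv), does algorithm (1.2)–(1.3) solve inconsistent problems?

We answer this in terms of the ratio

$$\chi=\frac{\inf_H\varphi}{\min_C\varphi}\in[0,1].$$

For example, $\chi=0$ if the output constraints are compatible with each other and conflict only with $C$. Suppose that $\Gamma\neq\varnothing$ and that $f(C)$ lies within a bounded distance of $C$. We prove strong convergence whenever $\chi\le3/4$, however large the residual and the operator norms are. We then show that no larger constant is valid in general Hilbert spaces. For bounded $C$, the sharp condition becomes $\chi<1$. We also describe two kinds of failure at $\chi=1$ and give two applications. We know of no earlier strong convergence theorem for rule (1.3) that covers these inconsistent problems.

## 2. Preliminaries

We write $d_C$ for the distance to $C$. The function $\varphi$ is convex, being the distance from $(A_1x,\dots,A_Nx)$ to $\prod_iQ_i$. The function $g$ is convex, and $\nabla g$ is $L$-Lipschitz for some $L>0$.

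**Lemma 2.1.** [13] *For $x\in H$ and $p\in C$, one has $p=P_Cx$ if and only if $\langle x-p,q-p\rangle\le0$ for all $q\in C$.*

**Lemma 2.2.** *Let $g:H\to[0,\infty)$ be convex with an $L$-Lipschitz gradient.*

*(a) For all $x,y\in H$,*

$$\tfrac1{2L}\|\nabla g(y)-\nabla g(x)\|^2\le g(y)-g(x)-\langle\nabla g(x),y-x\rangle\le\tfrac L2\|y-x\|^2 .$$

*Moreover, $\langle\nabla g(y)-\nabla g(x),y-x\rangle\ge\frac1L\|\nabla g(y)-\nabla g(x)\|^2$ and $\|\nabla g\|^2\le2Lg$.*

*(b) The function $\psi=\sqrt{1+2g}$ satisfies $\|\nabla\psi\|\le\sqrt L$ and*

$$\psi(y)\le\psi(x)+\langle\nabla\psi(x),y-x\rangle+\tfrac L2\|y-x\|^2 .$$

*(c) If $z$ minimizes $g$ over $C$ and $v=\nabla g(z)$, then $\langle v,x-z\rangle\ge-\|v\|d_C(x)$ and*

$$g(x)\ge g(z)-\|v\|d_C(x)+\tfrac1{2L}\|\nabla g(x)-v\|^2,\qquad x\in H.\tag{2.1}$$

*Proof.* Part (a) is standard [13, Theorem 18.15]; its last inequality follows by taking $y=x-\nabla g(x)/L$. For (b), note that $\nabla\psi=\nabla g/\psi$ and $\psi\ge1$, and that concavity of the square root gives $\psi(y)\le\psi(x)+(g(y)-g(x))/\psi(x)$. Part (c) follows from $\langle v,P_Cx-z\rangle\ge0$ and (a). □

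The symbol $\mathcal N(t_n)$ stands for the sum of an $o(t_n)$ term and an absolutely summable term. Conditions (i)–(iii) give $\sum\delta_n=\infty$, $\|e_n\|=\mathcal N(\alpha_n)$ and $\alpha_n+\|e_n\|=\mathcal N(\delta_n)$. The next statement is Xu's lemma applied to positive parts.

**Lemma 2.3.** [14] *Let $t_n>0$, $t_n\to0$ and $\sum t_n=\infty$. If a real sequence satisfies $a_{n+1}\le(1-t_n)a_n+\mathcal N(t_n)$ for all large $n$, then $\limsup a_n\le0$.*

## 3. Main results

Throughout this section, problem (1.1) is inconsistent and $\Gamma\ne\varnothing$. We impose the condition

(v) $\sup_{x\in C}d_C(f(x))<\infty$.

It holds if $f$ is constant, if $f(C)\subset C$, or if $C$ is bounded.

**Theorem 3.1.** *Let (i)–(v) hold, let $\{x_n\}$ be generated by (1.2)–(1.3) from any $x_0\in H$, and let $z$ be the unique fixed point of $P_\Gamma f$.*

*(a) If $\chi\le3/4$, then $x_n\to z$ strongly.*

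*(b) If $C$ is bounded, then $d_C(x_n)\to0$ and $\varphi(x_n)\to\min_C\varphi$. If also $\chi<1$, then $x_n\to z$ strongly.*

*Proof.* Put $m=g(z)>0$ and $v=\nabla g(z)$. Note that $\chi<1$ if and only if $v\ne0$. Set

$$s_n=\tau_n\nabla g(x_n),\quad p_n=P_C(x_n-s_n),\quad d_n=p_n-x_n,\quad w_n=x_n-z,\quad r_n=d_C(x_n).$$

For use in Section 4, we write $\tau_n=\lambda g(x_n)/\|\nabla g(x_n)\|^2$ with $\lambda=2$. Apart from (3.5), the estimates below hold for any $\lambda>0$ and any $g$ as in Lemma 2.2. If $\nabla g(x_n)\neq0$, then

$$\tau_n\ge\underline\tau:=\frac{\lambda}{2L},\qquad \|s_n\|^2=\lambda\tau_ng(x_n).\tag{3.1}$$

Lemma 2.1 gives

$$\langle d_n+s_n,p_n-q\rangle\le0,\qquad q\in C.\tag{3.2}$$

**Step 1.** We show that $r_n\to0$.

Let $K_0$ be the supremum in (v). Then $d_C(f(x_n))\le K_0+\rho r_n$. Since $d_C$ is convex and $p_n\in C$,

$$r_{n+1}\le(1-\delta_n)r_n+K_0\alpha_n+\|e_n\|.$$

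Lemma 2.3 proves the claim. By (2.1), $\liminf g(x_n)\ge m$. If $v\ne0$, then $\inf_Hg<m$, so $\nabla g(x_n)\ne0$ for large $n$.

**Step 2.** We show that, if $\chi\le3/4$, there are $\theta>1/4$ and $\sigma>0$ such that, for large $n$,

$$\|s_n\|\ge\sigma\quad\Longrightarrow\quad\langle s_n,w_n\rangle\ge\theta\|s_n\|^2.\tag{3.3}$$

Put $m'=m+\|v\|^2/(16L)\in(m,2m]$. For large $n$, we have

$$\|s_n\|\ge4\lambda m/\|v\|\quad\Longrightarrow\quad g(x_n)\ge m'.\tag{3.4}$$

Indeed, if such a step has $g(x_n)\le2m$, then $\|\nabla g(x_n)\|=\lambda g(x_n)/\|s_n\|\le\|v\|/2$, and (2.1) applies.

Since $\nabla g=\varphi\nabla\varphi$ and $\varphi$ is convex, every $y\in H$ satisfies

$$\langle s_n,x_n-y\rangle\ge\tau_n\varphi(x_n)\big(\varphi(x_n)-\varphi(y)\big)=\Big(1-\frac{\varphi(y)}{\varphi(x_n)}\Big)\|s_n\|^2.\tag{3.5}$$

As $\chi\le3/4$ and $m'>m$, we can fix $y$ with $\theta_1:=1-\varphi(y)/\sqrt{2m'}>1/4$. For the steps in (3.4),

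$$\langle s_n,w_n\rangle\ge\theta_1\|s_n\|^2-\|y-z\|\,\|s_n\|.$$

This yields (3.3) for any $\theta\in(1/4,\theta_1)$ and sufficiently large $\sigma$.

**Step 3.** We show that $\{x_n\}$ and $\{p_n\}$ are bounded if $C$ is bounded, or if $v\neq0$ and (3.3) holds.

The first case follows from Step 1. In the second case, take $n$ so large that (3.1) and (3.3) hold, $r_n\le1$ and $g(x_n)\ge m/2$. With $q=z$, inequality (3.2) reads

$$\langle d_n,w_n\rangle\le-\|d_n\|^2-\langle s_n,d_n\rangle-\langle s_n,w_n\rangle.\tag{3.6}$$

With $q=P_Cx_n$, it gives

$$\langle s_n,d_n\rangle\le-\|d_n\|^2+r_n\|d_n\|+r_n\|s_n\|\le r_n^2/4+r_n\|s_n\|.$$

Dividing by $\tau_n\psi(x_n)$, we obtain

$$a_n:=\langle\nabla\psi(x_n),d_n\rangle\le K_1r_n,\qquad K_1=\frac1{4\underline\tau}+\sqrt L.\tag{3.7}$$

Define

$$\Lambda=\frac{\sigma^2}{\lambda}\sup_{t\ge m/2}\frac{\sqrt{1+2t}}{t},\qquad\eta=1-\frac1{4\theta}>0,\qquad K_2=\Lambda(K_1+\|v\|).$$

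We claim that

$$\langle d_n,w_n\rangle+\Lambda a_n\le-\eta\|d_n\|^2+K_2r_n.\tag{3.8}$$

If $\|s_n\|\ge\sigma$, then (3.3) and (3.6) imply

$$\langle d_n,w_n\rangle\le-\|d_n\|^2+\|s_n\|\|d_n\|-\theta\|s_n\|^2\le-\eta\|d_n\|^2,$$

and (3.7) gives the claim. If $\|s_n\|<\sigma$, then $\tau_n\le\tau_n\psi(x_n)\le\Lambda$ by (3.1). Convexity and (2.1) give $\langle s_n,w_n\rangle\ge\tau_n(g(x_n)-m)\ge-\Lambda\|v\|r_n$. Hence (3.6) implies

$$\langle d_n,w_n\rangle+\Lambda a_n\le-\|d_n\|^2+\big(\Lambda-\tau_n\psi(x_n)\big)a_n+\Lambda\|v\|r_n,$$

and (3.8) again follows from (3.7).

Now put

$$h=\Lambda\psi+K_2d_C,\qquad V(x)=\tfrac12\|x-z\|^2+h(x),\qquad V_n=V(x_n).$$

The function $h$ is nonnegative and Lipschitz, with a constant $K_3$. Let $\gamma_n=\delta_n/(1-\alpha_n)\in(0,1)$ and $u_n=x_n+\gamma_nd_n$. Then $d_C(u_n)\le(1-\gamma_n)r_n$. By Lemma 2.2(b), (3.8) and (iv), for large $n$,

$$V(u_n)\le V_n-\gamma_n\Big(\eta-\frac{1+\Lambda L}{2}\gamma_n\Big)\|d_n\|^2\le V_n .$$

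In particular, $\|w_n\|$ and $\|u_n-z\|$ are at most $\sqrt{2V_n}$.

Write $x_{n+1}=y_n+e_n$, where $y_n=\alpha_nf(x_n)+(1-\alpha_n)u_n$. Then

$$V(y_n)\le(1-\alpha_n)V(u_n)+\alpha_n\Big[\tfrac12\|f(x_n)-z\|^2+h(u_n)+K_3\|f(x_n)-u_n\|\Big].$$

The bracket is at most $\rho^2V_n+O(1+\sqrt{V_n})$. Also, $V(y+e)\le(1+\|e\|)V(y)+(1+K_3)\|e\|$ whenever $\|e\|\le1$. Thus, with $c=(1-\rho^2)/4$ and some constant $K$, we have for large $n$

$$V_{n+1}\le(1+\|e_n\|)\big[(1-2c\alpha_n)V_n+K\alpha_n\big]+K\|e_n\|.$$

If $\|e_n\|=o(\alpha_n)$, then eventually $V_{n+1}\le(1-c\alpha_n)V_n+3K\alpha_n$. If the errors are summable, then $M_n=\max\{V_n,K/(2c)\}$ satisfies $M_{n+1}\le(1+\|e_n\|)M_n+K\|e_n\|$. In both cases $\{x_n\}$ is bounded. By (3.3), $\|s_n\|\le\max\{\sigma,\|w_n\|/\theta\}$, so $\{p_n\}$ is bounded too.

**Step 4.** We show that $g(x_n)\to m$ and $\nabla g(x_n)\to v$.

Write

$$x_{n+1}=x_n+\delta_nd_n+\xi_n,\qquad\xi_n=\alpha_n(f(x_n)-x_n)+e_n.$$

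By Step 3, Lemma 2.2(a) and (iv),

$$g(x_{n+1})\le g(x_n)+\delta_n\langle\nabla g(x_n),d_n\rangle+\mathcal N(\delta_n).\tag{3.9}$$

If $\nabla g(x_n)\ne0$, then $p_n$ minimizes $\langle\nabla g(x_n),q-x_n\rangle+\|q-x_n\|^2/(2\tau_n)$ over $q\in C$. Therefore

$$\langle\nabla g(x_n),d_n\rangle\le\langle\nabla g(x_n),q-x_n\rangle+\frac{\|q-x_n\|^2}{2\underline\tau},\qquad q\in C.$$

This also holds when $\nabla g(x_n)=0$.

Fix $t\in(0,1)$, put $M=\sup\|w_n\|$, and take $q=(1-t)P_Cx_n+tz$. Convexity of $g$ and Step 1 give

$$\langle\nabla g(x_n),d_n\rangle\le-tE_n+o(1),\qquad E_n=g(x_n)-m-\frac{tM^2}{2\underline\tau}.$$

By (3.9), $E_{n+1}\le(1-t\delta_n)E_n+\mathcal N(\delta_n)$, so $\limsup E_n\le0$. Letting $t\downarrow0$ and using Step 1, we get $g(x_n)\to m$.

Now (2.1) gives $\nabla g(x_n)\to v$. Since $g$ and $d_C$ are weakly lower semicontinuous, all weak cluster points of $\{x_n\}$ lie in $\Gamma$.

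**Step 5.** We show that $x_n\to z$ if $v\ne0$.

By Step 4, $\tau_n\to\tau_*:=\lambda m/\|v\|^2$. Put

$$D(x)=g(x)-m-\langle v,x-z\rangle\ge0,\qquad W(x)=\tfrac12\|x-z\|^2+\tau_*D(x),$$

and $v_n=\nabla g(x_n)-v$. Then $v_n\to0$, and $D(x_n)\to0$ by Lemma 2.2(c).

From (3.2) and $\langle v,p_n-z\rangle\ge0$, we get $\langle d_n+\tau_nv_n,d_n+w_n\rangle\le0$. Since $\langle v_n,w_n\rangle\ge\|v_n\|^2/L$, it follows for large $n$ that

$$\langle\nabla W(x_n),d_n\rangle\le-\|d_n\|^2-\frac{\tau_n}{L}\|v_n\|^2+|\tau_n-\tau_*|\,\|v_n\|\|d_n\|\le-\tfrac12\|d_n\|^2 .$$

The gradient of $W$ is Lipschitz and $\delta_n\to0$. Hence $W(x_n+\delta_nd_n)\le W(x_n)$ for large $n$, and $\|\nabla W(x_n+\delta_nd_n)-w_n\|\to0$. Adding $\xi_n$, we obtain

$$\begin{aligned}W(x_{n+1})&\le W(x_n)+\alpha_n\langle w_n,f(x_n)-x_n\rangle+\mathcal N(\alpha_n)\\&\le W(x_n)-(1-\rho)\alpha_n\|w_n\|^2+\alpha_n\langle w_n,f(z)-z\rangle+\mathcal N(\alpha_n).\end{aligned}$$

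Step 4 and $z=P_\Gamma f(z)$ give $\limsup\langle w_n,f(z)-z\rangle\le0$. Moreover, $\|w_n\|^2=2W(x_n)+o(1)$. Consequently,

$$W(x_{n+1})\le\big(1-2(1-\rho)\alpha_n\big)W(x_n)+\mathcal N(\alpha_n),$$

and Lemma 2.3 yields $x_n\to z$. □

**Remark 3.2.** The function $W$ is adapted from the analysis of the continuous gradient projection method [15, 16]. Step 4 follows the pattern of open-loop conditional gradient estimates [17]. The restriction $\chi\le3/4$ is needed only to control the long steps in Step 3.

**Remark 3.3.** Condition (iv) cannot be omitted, even for $\chi=0$. Let $C=\mathbb R\times\{0\}$, $N=1$, $A_1(t,y)=(t,\varepsilon y)$ with $0<\varepsilon<1$, $Q_1=\{(0,1)\}$, $f\equiv0$ and $e_n=0$. Then $\Gamma=\{0\}$, and the iterates $x_n=(t_n,0)$ satisfy

$$t_{n+1}=\Big(1-\alpha_n-\delta_n\frac{t_n^2+1}{t_n^2+\varepsilon^2}\Big)t_n.$$

If $\liminf\delta_n>2\varepsilon^2$ and $t_n\to0$, the factor is eventually less than $-1$. So some $t_n$ must vanish, which happens for only countably many $t_0$.

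We next show that the constant $3/4$ is optimal. The construction opens a new coordinate at each step, as in the lower bounds of Nemirovski and Yudin [18].

**Theorem 3.4.** *Let $\chi\in(3/4,1)$, and let the weights satisfy (i), (ii), (iv) and $n\delta_n\to\infty$. Then there is an inconsistent problem (1.1) in $H=\ell^2$, with $N=1$, ratio $\chi$ and $0\in\Gamma$, that has the following property. For some index $n_0$ and some $x_{n_0}\in C$, the sequence $\{x_n\}_{n\ge n_0}$ generated by (1.2)–(1.3) with $f\equiv0$ and $e_n=0$ satisfies*

$$\|x_n\|\to\infty,\qquad\lim_{n\to\infty}\varphi(x_n)>\min_C\varphi .$$

*Proof.* Choose successively $\theta\in(1-\chi,1/4)$, $\varepsilon\in(0,1)$, $\mu>1$ and $\kappa\in(0,1)$ such that

$$\theta':=\frac{\theta}{1+\theta^2\varepsilon^2}>1-\chi,\qquad\mu(1-\theta')<\chi,\qquad c_*:=\sqrt{1-\kappa^2}>\max\{\chi,1/\mu\}.\tag{3.10}$$

Label an orthonormal basis of $H$ as $\omega_*$, $\omega_n$ $(n\ge0)$ and $\zeta_j$ $(j\ge0)$. Let $n_0=2^{j_0}$ be large. All asymptotic estimates below are uniform in $n_0$.

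**Step 1.** We define the orbit.

Put $x_{n_0}=16^{j_0+1}\omega_0$. For $2^j\le n<2^{j+1}$ with $j\ge j_0$, set

$$\bar x_n=x_n-\langle x_n,\zeta_j\rangle\zeta_j,\qquad R_n=\|\bar x_n\|,\qquad b_n=\varepsilon R_n,$$

$$x_{n+1}=x_n+\tfrac12\delta_nb_n\omega_n+16\cdot2^{-j}\|x_{2^j}\|\,\zeta_j.$$

During this block of indices, the $\zeta_j$-coordinate grows from $0$ to $16\|x_{2^j}\|$. Hence

$$R_n\ge\|x_{2^j}\|\ge16^{j+1}\ge n^4,\qquad\|x_n\|\le17R_n.\tag{3.11}$$

All coordinates are nonnegative and nondecreasing in $n$. Those in the support of $\bar x_n$ do not change after time $n$. Thus

$$\langle\bar x_n,x_k\rangle\le R_n^2\ \text{ for all }k,\quad\text{with equality for }k\ge n.\tag{3.12}$$

Define

$$s_n=\theta\varepsilon^2\bar x_n-b_n\omega_n,\qquad p_n=x_n+\tfrac12b_n\omega_n+h_n,\qquad h_n=\frac{\alpha_nx_n+16\cdot2^{-j}\|x_{2^j}\|\zeta_j}{\delta_n}.$$

Direct calculation gives

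$$x_{n+1}=\beta_nx_n+\delta_np_n,\qquad\|s_n\|^2=(1+\theta^2\varepsilon^2)b_n^2,\qquad\langle s_n,x_n\rangle=\theta'\|s_n\|^2.\tag{3.13}$$

The vector $h_n$ has nonnegative coordinates, is orthogonal to $\omega_n$, and satisfies

$$\|h_n\|\le\Big(\frac{17\alpha_n}{\delta_n}+\frac{32}{n\delta_n}\Big)R_n=o(R_n).$$

**Step 2.** We construct $C$ so that $P_C(x_n-s_n)=p_n$.

Let $C$ be the closed convex hull of $0$, $x_{n_0}$ and all the points $p_n$. Then $C\subset\omega_*^\perp$. Put

$$\nu_n=x_n-s_n-p_n=\tfrac12b_n\omega_n-\theta\varepsilon^2\bar x_n-h_n.$$

By Step 1,

$$\langle\nu_n,p_n\rangle=\big(\tfrac14-\theta+o(1)\big)b_n^2.$$

Every other generator $q$ of $C$ has nonnegative coordinates. Its $\omega_n$-coordinate is zero unless $q=p_k$ with $k>n$. In that case the coordinate is $(1+\alpha_k/\delta_k)\delta_nb_n/2\le\delta_nb_n$. Hence $\langle\nu_n,q\rangle\le\delta_nb_n^2/2$.

Since $\theta<1/4$ and $\delta_n\to0$, we obtain $\langle\nu_n,q-p_n\rangle\le0$ for all $q\in C$ when $n_0$ is large. Lemma 2.1 proves the claim.

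**Step 3.** We construct the output set so that $\tau_n\nabla g(x_n)=s_n$.

Let $H_1=H\times\mathbb R$ and $A_1x=(x,0)$. To an affine function $\ell$ on $H$ with gradient $a$, $\|a\|<1$, associate the unit vector and the half-space

$$U_\ell=\big(a,-\sqrt{1-\|a\|^2}\big),\qquad Q_\ell=\big\{(x,t):\ell(x)\le t\sqrt{1-\|a\|^2}\big\}.$$

Put $\mu_n=\mu(1+n^{-2})$. Let $Q_1$ be the intersection of the half-spaces associated with

$$\ell_\circ\equiv\chi,\qquad\ell_*(x)=1+\kappa\langle\omega_*,x\rangle,\qquad\ell_n(x)=\mu_n\Big(1+\frac{\langle s_n,x-x_n\rangle}{\|s_n\|^2}\Big)\quad(n\ge n_0).$$

Denote the corresponding unit vectors by $U_\circ,U_*,U_n$. By (3.11), the gradient of $\ell_n$ has norm $O(n^{-4})$. So $\|U_n-U_\circ\|=O(n^{-4})$, and

$$\langle U_n,U_k\rangle\ge1-O\big(\min\{n,k\}^{-8}\big),\qquad\langle U_n,U_*\rangle\to\langle U_\circ,U_*\rangle=c_*.\tag{3.14}$$

Each $\ell$ in this family satisfies $\ell\le\varphi$. If $\ell(x)>0$, the projection of $(x,0)$ onto $Q_\ell$ is $(x,0)-\ell(x)U_\ell$. This point belongs to $Q_1$ exactly when

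$$\ell'(x)\le\ell(x)\langle U_\ell,U_{\ell'}\rangle\quad\text{for every }\ell'\text{ in the family}.\tag{3.15}$$

In that case it is also the projection onto $Q_1$, so $\varphi(x)=\ell(x)$ and $\nabla g(x)=\ell(x)\nabla\ell$.

We check (3.15) for $x=x_n$ and $\ell=\ell_n$, with $n_0$ large.

- For $k>n$, (3.12) gives $\langle s_k,x_n-x_k\rangle\le0$. Thus $\ell_k(x_n)\le\mu_{n+1}\le\mu_n-n^{-3}\le\mu_n\langle U_n,U_k\rangle$.
- For $k<n$, (3.12) gives $\langle s_k,x_n-x_k\rangle=-\delta_kb_k^2/2\le-\delta_k\|s_k\|^2/3$. As $\delta_k\ge1/k$, we get $\ell_k(x_n)\le\mu(1-k^{-2})\le\mu_n\langle U_n,U_k\rangle$.
- Finally, $\ell_*(x_n)=1<\mu c_*$ and $\ell_\circ=\chi<\mu$. The numbers $\mu c_*$ and $\mu$ are the limits of the respective right-hand sides of (3.15).

Hence $Q_1\neq\varnothing$, $\varphi(x_n)=\mu_n$ and $\nabla g(x_n)=\mu_n^2s_n/\|s_n\|^2$. Rule (1.3) therefore gives $\tau_n\nabla g(x_n)=s_n$. By Step 2 and (3.13), the sequence $\{x_n\}$ is generated by the algorithm.

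**Step 4.** We compute the ratio.

By (3.13), $\ell_n(0)=\mu_n(1-\theta')$. So (3.10) and (3.14) give (3.15) for $x=0$ and $\ell=\ell_*$, and thus $\varphi(0)=1$. On $C$ we have $\varphi\ge\ell_*=1$. Hence $0\in\Gamma$ and $\min_C\varphi=1$.

At $y=-\omega_*/\kappa$, we have $\ell_*(y)=0$ and $\ell_n(y)=\ell_n(0)$. So (3.15) holds for $x=y$ and $\ell=\ell_\circ$, and $\varphi(y)=\chi$. Since $\varphi\ge\ell_\circ$ everywhere, the ratio equals $\chi$. Finally, $\|x_n\|\ge n^4$ and $\varphi(x_n)\to\mu>1$. □

**Remark 3.5.** Shifting the index preserves (i)–(v). Thus Theorem 3.1(a) is false with any constant larger than $3/4$, even when the anchor is itself a least-squares solution. For the usual choice $\alpha_n\sim1/n$, the assumption $n\delta_n\to\infty$ is just (ii). We do not decide whether $3/4$ is also optimal in finite dimensions.

We turn to $\chi=1$. On a bounded set, the algorithm may then select the wrong least-squares solution.

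**Example 3.6.** Let $C$ be the closed unit disc in $\mathbb R^2$. Take $A_1(t,y)=A_2(t,y)=t$, $Q_1=\{1\}$, $Q_2=\{-1\}$, $f\equiv(0,1/2)$ and $e_n=0$. Then $\Gamma$ is the vertical diameter and $z=(0,1/2)$. For $x_n=(t_n,y_n)$ with $t_n\neq0$,

$$x_n-\tau_n\nabla g(x_n)=(-1/t_n,\,y_n).$$

Let $x_0=(1/2,0)$ and $\alpha_n=1/(n+4)$. At each step, at most one value of $\delta_n$ makes $t_{n+1}$ vanish. Choose $\delta_n\in[\sqrt{\alpha_n}/2,\sqrt{\alpha_n}]$ different from that value.

By Theorem 3.1(b), $t_n\to0$. The second coordinate of $P_C(-1/t_n,y_n)$ has modulus at most $|t_n|$, so $|y_{n+1}|\le(1-\delta_n)|y_n|+o(\delta_n)$. Thus $x_n\to(0,0)\ne z$.

Without the constraint, the iterates may have a limit law that does not depend on the damping.

**Theorem 3.7.** *Let $H=C=H_i=\mathbb R$, $A_ix=a_ix$ and $Q_i=\{b_i\}$, where $\sum a_i^2>0$ and the system is inconsistent. Let $z$ be its least-squares solution, and put $\sigma=\varphi(z)/(\sum a_i^2)^{1/2}$. Suppose that $f$ is constant, $e_n=0$, and (i), (ii), (iv) hold. If $x_0$ has any absolutely continuous law, then the law of $x_n$ converges in total variation to the law with density*

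$$\frac{\sigma}{\pi\big((x-z)^2+\sigma^2\big)}.$$

*Moreover, $\{x_n\}$ is dense in $\mathbb R$ for almost every $x_0$.*

*Proof.* After an affine change of variable, $z=0$, $\sigma=1$ and $f\equiv u$. Except for countably many $x_0$, the iterates never vanish and $x_{n+1}=F_n(x_n)$, where

$$F_n=\alpha_nu+(1-\alpha_n)G_{\gamma_n},\qquad G_t(w)=(1-t)w-\frac tw,\qquad\gamma_n=\frac{\delta_n}{1-\alpha_n}.$$

Each $F_n$ maps the upper half-plane holomorphically into itself. Let $\mathcal C_w$ be the Cauchy law with center $\operatorname{Re}w$ and scale $\operatorname{Im}w>0$. For $s\ge0$, Poisson's formula gives $\int e^{isF_n}\,d\mathcal C_w=e^{isF_n(w)}$. Thus $F_n$ sends $\mathcal C_w$ to $\mathcal C_{F_n(w)}$.

Fix $w_0$ in the upper half-plane, let $w_{n+1}=F_n(w_n)$, and put

$$\Phi(w)=\frac{|w-i|^2}{2\operatorname{Im}w}=\frac{|w|^2+1}{2\operatorname{Im}w}-1.$$

From $G_t(w)-i=(w-i)(1-t-ti/w)$, we find for $0<t<1$ that

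$$\Phi(G_t(w))=\Big(1-\frac{t(1-t)|w+i|^2}{(1-t)|w|^2+t}\Big)\Phi(w)\le\big(1-t(1-t)\big)\Phi(w).$$

The map $w\mapsto\alpha_nu+(1-\alpha_n)w$ multiplies $\Phi+1$ by at most

$$\frac{1+\alpha_n|u|+\alpha_n^2u^2}{1-\alpha_n}=1+O(\alpha_n).$$

Hence $\Phi(w_{n+1})\le(1-\delta_n/2)\Phi(w_n)+O(\alpha_n)$ for large $n$. Lemma 2.3 gives $w_n\to i$. This proves the first assertion for Cauchy initial laws.

By Wiener's theorem, Cauchy densities span a dense subspace of $L^1(\mathbb R)$. Taking images of signed measures preserves mass and does not increase total variation. The first assertion therefore holds for every initial density.

Finally, fix $k$ and an open interval $J$ with rational endpoints. The initial points for which $x_n\notin J$ for all $n\ge k$ form a null set, since a probability density carried by them would contradict the first assertion. Taking the union over $k$ and $J$ completes the proof. □

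**Remark 3.8.** The action of such maps on Cauchy laws is classical; see Letac [19] and, for iterates of a single map, Aaronson [20]. For the undamped Polyak step, almost sure nonconvergence is proved in [8, Proposition 3]. Theorem 3.7 shows that the failure persists under (iv), and identifies the limit law.

## 4. Applications

### 4.1. Linear equations under a convex constraint

When the output sets are points, the divergence in Theorem 3.4 cannot occur. This covers, for instance, nonnegative least squares in $L^2$. No assumption on the ranges of the operators is needed.

**Theorem 4.1.** *Let $Q_i=\{b_i\}$ for all $i$, and let $\Gamma\ne\varnothing$. Suppose that no point of $C$ minimizes $\sum_i\|A_ix-b_i\|^2$ over $H$. Under (i)–(v), the sequence generated by (1.2)–(1.3) converges strongly to $z=P_\Gamma f(z)$.*

*Proof.* The hypothesis says that the problem is inconsistent and $\chi<1$. By the proof of Theorem 3.1, it suffices to verify (3.3).

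Put $A=(A_1,\dots,A_N)$, $b=(b_1,\dots,b_N)$ and $R(x)=Ax-b$. Let $\varphi_*=\varphi(z)$ and $\Delta=(1-\chi^2)\varphi_*^2>0$. Denote by $R^\perp$ the projection of $-b$ onto $(\operatorname{ran}A)^\perp$. Then $\langle R(x),R^\perp\rangle=\chi^2\varphi_*^2$ for every $x$, and we can fix $y$ with $\|R(y)-R^\perp\|\le\Delta/(8\varphi_*)$.

If $n$ is large and $\varphi(x_n)\le2\varphi_*$, then

$$\begin{aligned}\langle\nabla g(x_n),z-y\rangle&=\langle R(x_n),R(z)\rangle-\langle R(x_n),R(y)\rangle\\&\ge\varphi_*^2-\|v\|r_n-\chi^2\varphi_*^2-\Delta/4\ge\Delta/2 .\end{aligned}$$

For these indices, $\|s_n\|=\varphi(x_n)^2/\|\nabla g(x_n)\|\le8\varphi_*^2\|z-y\|/\Delta$. Every longer step with large $n$ thus has $\varphi(x_n)>2\varphi_*$. Applying (3.5) with $z$ in place of $y$ gives (3.3) with $\theta=1/2$. □

Example 3.6 and Theorem 3.7 show that the hypothesis on $C$ cannot be dropped.

### 4.2. Polyak's step size with an underestimated optimal value

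Let $F:H\to\mathbb R$ be convex with a Lipschitz gradient. Suppose that it attains its minimum $F_C$ over $C$, and let $\Gamma$ be the set of minimizers. Put $F_H=\inf_HF$, and suppose that only a lower bound $\ell\le F_H$ is known. Consider

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\delta_nP_C\Big(x_n-\frac{F(x_n)-\ell}{\|\nabla F(x_n)\|^2}\nabla F(x_n)\Big)+e_n,\tag{4.1}$$

where the gradient term is omitted if $\nabla F(x_n)=0$.

**Theorem 4.2.** *Let (i)–(v) hold and $F_H<F_C$. Suppose that $C$ is bounded or that*

$$F_H-\ell\le\tfrac34(F_C-\ell).$$

*Then the sequence generated by (4.1) converges strongly to $z=P_\Gamma f(z)$.*

*Proof.* Use the proof of Theorem 3.1 with $g=F-\ell$ and $\lambda=1$. Here $m>0$ and $v\ne0$, since $F_H<F_C$. Only (3.5) has to be replaced, and it is not needed when $C$ is bounded. Convexity of $g$ and (3.1) give

$$\langle s_n,x_n-y\rangle\ge\tau_n\big(g(x_n)-g(y)\big)=\Big(1-\frac{g(y)}{g(x_n)}\Big)\|s_n\|^2.$$

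If $\inf_Hg\le\frac34m$, choose $y$ with $g(y)<\frac34m'$. Then (3.4) yields (3.3) as in Step 2, and Steps 3–5 finish the proof. □
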